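# OR is Stablest: Optimality of BinSketch for Sparse Binary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** BinSketch compresses a sparse binary vector by hashing its coordinates to $N$ buckets and storing the OR of each bucket. We ask whether any other way of producing bits keeps similar vectors closer together while keeping disjoint vectors equally far apart. For vectors of weight $\psi$ in high dimension and $N\ge100\psi$, the answer is no. BinSketch is optimal among all binary sketches, at every value of the inner product simultaneously. This follows from an exact theorem in finite dimension: OR functions are the only maximizers in a sharp noise-stability inequality for Boolean functions of density at most $1/20$. Equivalently, we obtain a sharp bound on the sum of squared degrees of $t$-sets in dense uniform hypergraphs, for every $t$. At sufficiently high similarity we also prove asymptotic optimality for dense sketches, including balanced ones.

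## I. Introduction

Documents and many other data objects are represented by binary vectors of very large dimension $d$ and small weight $\psi$. Pratap, Bera and Revanuru [1] proposed BinSketch for compressing such data. It maps the coordinates at random to $N$ buckets, with $N$ of order $\psi^{3/2}$, and records the OR of each bucket. In their experiments it was more accurate than BCS [2], which records parities.

The distance between two such sketches is not proportional to the original distance. Relative to disjoint vectors, similar vectors end up slightly too far apart, and the estimators of [1] use logarithms to undo this. Could another rule distort less? A bit of the sketch could be a majority, a bit of MinHash, or an arbitrary function of the whole vector. We show that, for sketches as sparse as those of [1], none of these improves on OR.

### A. Our Contribution

We identify vectors with subsets of $[d]$. Throughout, $\psi\ge2$, and for an overlap $t$ we write
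$$\rho=t/\psi,\qquad \tau=1-\rho .$$

A *scheme* is any random map from vectors to binary strings of some fixed length. Let $D_t$ be the expected fraction of positions in which the sketches of $a$ and $b$ differ, where $(a,b)$ is uniform among pairs of weight $\psi$ with inner product $t$. For BinSketch, with $x=(1-1/N)^\psi$,
$$D_0=2x(1-x),\qquad D_t=2(x-x^{2-\rho}).$$

**Theorem 1 (Optimality of BinSketch).** *Let $N\ge100\psi$, $d\ge2\psi$ and $x=(1-1/N)^\psi$. Every scheme with $D_0\ge2x(1-x)$ satisfies, for all $0<t<\psi$,*
$$D_t\ \ge\ 2(x-x^{2-\rho})-4\psi^2/d .$$

The competing scheme may have any length and running time. The length used in [1] satisfies the hypothesis for all large $\psi$.

Theorem 1 rests on an exact statement about a single bit. A *$t$-planted pair* is obtained by choosing a uniform $t$-set $T$, and then two independent uniform $\psi$-sets $a,b\supseteq T$. Let $\mathrm{OR}_S(a)$ indicate that $a$ meets $S$. For real $y\in[\psi,d]$ put
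$$X(y)=\frac{\binom y\psi}{\binom d\psi},\qquad H(y)=\frac{\binom{y-t}{\psi-t}}{\binom{d-t}{\psi-t}} .$$

**Theorem 2 (OR is stablest).** *Let $d\ge20\psi$ and $0<t<\psi$. Let $f:\binom{[d]}\psi\to\{0,1\}$ have mean at most $1/20$, and write $\Pr[f=0]=x=X(y)$. For a $t$-planted pair,*
$$\Pr[f(a)\ne f(b)]\ \ge\ 2x\bigl(1-H(y)\bigr)+\frac{\rho\tau}{10}\,\min_S\Pr[f\ne \mathrm{OR}_S].$$

The function $\mathrm{OR}_S$ attains the first term, with $y=d-|S|$. By the second term, no other function does.

Our last result allows every density, provided that the similarity is high.

**Theorem 3 (Dense sketches).** *There is an absolute constant $\rho_0<1$ with the following property. Fix $\rho\in[\rho_0,1)$ and $x\in[1/2,1]$. Consider schemes with $\psi\to\infty$, $\psi^2/d\to0$ and $t/\psi\to\rho$. If $\liminf D_0\ge2x(1-x)$, then*
$$\liminf D_t\ge2(x-x^{2-\rho}).$$

In particular, balanced bits have correlation at most $2^\rho-1+o(1)$ in this range. BinSketch with $N\sim\psi/\ln2$ attains this value. We do not settle the case in which the sketch is dense and the similarity is below $\rho_0$.

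### B. Related work

For Gaussian vectors, halfspaces are the most stable sets by Borell's theorem [3], and Majority is Stablest [4] transfers this to low-influence functions on the cube. SimHash [5] uses halfspaces. Sparse vectors behave differently, because a single rare coordinate can decide a bit.

Theorem 2 can be read as a bound on $\sum_{|T|=t}\deg(T)^2$ in a $\psi$-uniform hypergraph. The sharp results known to us concern the two extreme overlaps.

- Ahlswede and Katona [6] solved the case of graphs.
- The case $t=\psi-1$ is the Kleitman–West problem. Harper [7] solved a continuous relaxation. Das, Gan and Sudakov [8] treated very small and very large families for large $d$, and Zeng [9] gives recent asymptotics.
- The case $t=1$ was recently determined in [10], for fixed $\psi$ and large $d$.

Several of these results cover more densities than Theorem 2. In the limit $d\to\infty$, grouping elements into blocks transfers results at the extreme overlaps to the cases where $t$ or $\psi-t$ divides $\psi$. For general $t$ there is Bey's spectral bound [11]. In the same limit it gives $D_t\ge\tau D_0$, which does not rule out a sketch with no distortion at all. Theorem 2 is sharp for every $t$, holds in finite dimension, and has a density range independent of $\psi$ and $t$.

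*Connection with the FKN theorem.* Filmus [12] proved that a nearly affine Boolean function on a sparse slice is close to an OR or its complement. That describes near-optimal bits approximately, but does not show that OR itself is optimal. We follow the familiar stability method and compare $f$ with its nearest OR. The error is controlled by a fourth-moment argument of the kind used for small-set expansion in the Johnson graph [13]. Lemma 9 below is a two-block inequality in the spirit of [14].

### C. Applicability of our results

*Ranking and deduplication.* These tasks often compare sketches directly by Hamming distance, or sample their bits as locality-sensitive hashes. In the range of Theorem 1, for a given collision probability on disjoint vectors, a bit of BinSketch has the highest possible collision probability at every similarity, up to $4\psi^2/d$.

*Hypergraphs.* Let $d\ge20\psi$. Suppose that a $\psi$-uniform hypergraph on $d$ vertices has $\binom y\psi\ge\frac{19}{20}\binom d\psi$ edges. Theorem 2 gives, for all $0<t<\psi$,
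$$\sum_{|T|=t}\deg(T)^2\le\binom yt\binom{y-t}{\psi-t}^2,$$
with equality only for cliques. By Cauchy–Schwarz, this strengthens Lovász's form of the Kruskal–Katona theorem in this density range.

## II. Background

| Notation | Meaning |
|---|---|
| $P$ | Markov operator taking $a$ to $b$ in a $t$-planted pair |
| $Q(g)$ | $\langle g,Pg\rangle=\mathbb E[g(a)g(b)]$ |
| $g_S$ | $1-\mathrm{OR}_S$ |
| $(r)_i$ | $r(r-1)\cdots(r-i+1)$ |

We use four standard facts.

*Spectrum of the slice* [15, Ch. 6]. For $d\ge2\psi$, functions on $\binom{[d]}\psi$ split into orthogonal levels $0,\dots,\psi$. Level 0 consists of the constants. Level 1 consists of the functions $\sum_{i\in a}c_i$ with $\sum_i c_i=0$. On level $i$, the operator $P$ has eigenvalue
$$\theta_i=\frac{(t)_i\,(d-\psi)_i}{(\psi)_i\,(d-t)_i}\in[0,\rho^i].$$

*Sampling without replacement* [16, Thm. 4]. The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.

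*Hoeffding decomposition* [17, Ch. 8]. The variance of a symmetric function $f$ of $\psi$ i.i.d. variables splits into nonnegative weights $W_1,\dots,W_\psi$. The conditional expectation of $f$ given $j$ of the variables has variance $\sum_iW_i\,(j)_i/(\psi)_i$.

*Poisson noise* [18]. Let $A,B,C$ be independent vectors of independent Poisson variables, with mean vectors $\tau\lambda,\tau\lambda,\rho\lambda$. Put $Z=C+A$ and $Z'=C+B$. The operator $f\mapsto\mathbb E[f(Z')\mid Z]$ has orthogonal eigenspaces with eigenvalues $\rho^j$, $j\ge0$, which span $L^2$. The eigenspace for $j=1$ is spanned by the variables $Z_i-\lambda_i$.

## III. Analysis of BinSketch

### A. A single bit

In this subsection $d\ge20\psi$ and $0<t<\psi$. We first show that a function of small support is unstable unless some coordinate strongly predicts it.

**Lemma 4.** *Let $e:\binom{[d]}\psi\to\{-1,0,1\}$. Put $\varepsilon=\mathbb E|e|$, $u=\mathbb Ee$ and $\mu_i=\mathbb E[e\mid i\in a]-u$. If $\varepsilon\le1/20$ and all $|\mu_i|\le11/20$, then*
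$$Q(e)\le(1-\rho^2)u^2+\rho^2\varepsilon+\tfrac34\rho\tau\varepsilon .$$

*Proof.* We may assume $\varepsilon>0$. Note that $\sum_i\mu_i=0$. Let
$$L(a)=\sum_{i\in a}\mu_i,\qquad w=\frac\psi d\sum_i\mu_i^2=\mathbb E[eL].$$
With $\gamma=(d-1)/(d-\psi)$ we have $\mathbb E[L\mid i\in a]=\mu_i/\gamma$. Hence the level-one part of $e$ is $\gamma L$, and its squared norm is $\gamma w$. The higher eigenvalues are at most $\rho^2$, so
$$Q(e)\le u^2+\rho^2(\varepsilon-u^2)+(\theta_1-\rho^2)\gamma w .$$
Moreover,
$$\theta_1-\rho^2=\rho\tau\Bigl(1-\frac{\psi}{d-t}\Bigr)\le\frac{\rho\tau}\gamma .$$

It remains to show that $w\le\frac34\varepsilon$. Comparison with sampling with replacement gives
$$\mathbb EL^4\le\frac\psi d\sum_i\mu_i^4+3w^2\le0.3025\,w+3w^2 .$$
Hölder's inequality gives $w^4\le\varepsilon^3\,\mathbb EL^4$. Thus $\omega=w/\varepsilon$ satisfies $\omega^3-0.15\,\omega\le0.3025$. The left side exceeds $0.309$ for all $\omega\ge3/4$. ∎

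Subtracting the nearest OR leaves a function of exactly this kind.

**Lemma 5.** *Let $g$ be Boolean with mean $x\ge19/20$, and let $S$ minimize $\Pr[g\ne g_S]$. Then $e=g-g_S$ satisfies the hypotheses of Lemma 4, and $x_0=\mathbb Eg_S\ge9/10$.*

*Proof.* Comparing with $S=\emptyset$ gives $|u|\le\varepsilon\le1-x\le1/20$. Hence $x_0=x-u\ge9/10$.

Fix $i$, and let $\mathcal E$ be the event that $a$ contains $i$ and avoids $S\setminus\{i\}$. Then
$$\alpha:=\Pr[\mathcal E\mid i\in a]=\frac{d}{d-|S\setminus\{i\}|}\,\mathbb Eg_{S\setminus\{i\}}\ge x_0 .$$
Changing whether $i$ belongs to $S$ flips $g_S$ exactly on $\mathcal E$. By minimality, $e$ is nonzero on at most half of $\mathcal E$. On the rest of the event $\{i\in a\}$ we have $g_S=0$, so $e\in\{0,1\}$. Therefore
$$-\tfrac12\le\mathbb E[e\mid i\in a]\le1-\tfrac\alpha2\le1-\tfrac{x_0}2 .$$
Subtracting $u$ gives $-\frac12-u\le\mu_i\le\frac12+\frac{1-x-u}2$. Hence $|\mu_i|\le11/20$. ∎

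We also need to know that $H$ behaves like $X^\tau$. The proof is in Appendix A.

**Lemma 6.** *Suppose that $x=X(y)$ and $x_0=X(y_0)$ are at least $9/10$. Put $h=H(y_0)$, $u=x-x_0$, $\ell=\ln(1/x_0)$ and $\eta=1/17$. Then*

1. $1-\tau(1+\eta)\ell\le h\le x_0^\tau$;
2. $xH(y)\ge hx_0+(1+\tau)hu+\frac12\tau(1+\tau)u^2-\rho\tau\eta\bigl(\ell u^2+\max(-u,0)\bigr)$.

**Proof of Theorem 2.** Let $g=1-f$, take $S$ and $e$ from Lemma 5, and put $y_0=d-|S|$. Since $\Pr[f(a)\ne f(b)]=2(x-Q(g))$, it suffices to prove
$$xH(y)-Q(g)\ge\rho\tau\varepsilon/20 .$$

We have $Pg_S(a)=h\Pr[T\cap S=\emptyset\mid a]$. This equals $h$ if $a$ avoids $S$, and is at most $\tau h$ otherwise. The value $e=-1$ occurs only in the first case, and $e=1$ only in the second. Writing $\varepsilon_\pm=\Pr[e=\pm1]$, we obtain
$$2\langle e,Pg_S\rangle\le2h(\tau\varepsilon_+-\varepsilon_-)=(1+\tau)hu-\rho h\varepsilon .$$
Also $Q(g_S)=hx_0$. Expanding $Q(g_S+e)$ and applying Lemma 4 gives
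$$Q(g)\le hx_0+(1+\tau)hu+(1-\rho^2)u^2-\rho(h-\rho)\varepsilon+\tfrac34\rho\tau\varepsilon .$$

Subtract this from part 2 of Lemma 6. The first two terms cancel. For the others we use
$$1-\rho^2-\tfrac12\tau(1+\tau)=\tfrac32\rho\tau,\qquad h-\rho\ge\tau\bigl(1-(1+\eta)\ell\bigr),$$
together with $|u|\le\varepsilon$ and $u^2\le\varepsilon/20$. The result is
$$xH(y)-Q(g)\ge\rho\tau\varepsilon\Bigl[\frac14-(1+\eta)\ell-\frac{3/2+\eta\ell}{20}-\eta\,\mathbf 1_{u<0}\Bigr].$$
If $u\ge0$, then $\ell\le\ln(10/9)<0.106$. If $u<0$, then $\ell\le\ln(20/19)<0.052$. In both cases the subtracted terms total less than $0.19$, so the bracket exceeds $1/20$. ∎

### B. Arbitrary schemes

A scheme may mix bits of different densities, including densities outside the range of Theorem 2. We handle this with a supporting line.

View a bit as a symmetric Boolean function $f$ on $[d]^\psi$, setting it to zero on tuples with a repeated entry. Let $a,b$ be uniform tuples that share their first $t$ entries and are otherwise independent. Define
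$$\nu_t(f)=\mathbb E[f(a)(1-f(b))],\qquad V=\nu_0(f)=\operatorname{Var}f .$$
The Hoeffding decomposition gives
$$\nu_t(f)=V-\sum_{i\ge1}W_i\frac{(t)_i}{(\psi)_i}.\tag{1}$$
In particular, $\nu_t$ is nonincreasing in $t$, and $\nu_t\ge\tau V$.

The $2\psi-t$ sampled entries are distinct except with probability at most $2\psi^2/d$. When they are distinct, they form a uniform pair with inner product $t$. Thus, if $f$ is a random bit of the scheme,
$$|D_t-2\,\mathbb E\nu_t(f)|\le2\psi^2/d\qquad(0\le t<\psi).\tag{2}$$

Define $\Gamma=\Gamma_\tau$ on $[0,1/4]$ by
$$\Gamma\bigl(x(1-x)\bigr)=x-x^{1+\tau},\qquad 1/2\le x\le1 .$$

**Observation 7.** *The function $\Gamma$ is continuous, nondecreasing and convex, and $\Gamma(0)=0$. If $x\ge0.99$, then $\Gamma'(x(1-x))\le\tau+\rho\tau/98$.*

*Proof.* For $x>1/2$,
$$\Gamma'\bigl(x(1-x)\bigr)=\frac{(1+\tau)x^\tau-1}{2x-1}.$$
The numerator is increasing and concave in $x$, and it is nonnegative at $1/2$. Hence the quotient is nonnegative and nonincreasing in $x$. It is therefore nondecreasing in $x(1-x)$. For $x=1-p$, the inequality $x^\tau\le1-\tau p$ bounds the quotient by $\tau+\rho\tau p/(1-2p)$. ∎

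**Lemma 8.** *If $\min(\mathbb Ef,1-\mathbb Ef)<1/20$, then $\nu_t(f)\ge\Gamma(V)$.*

*Proof.* Complementing $f$ does not change $\nu_t$, so assume $\mathbb Ef<1/20$. Define a function on the $\psi$-subsets of $[d]\times[K]$ by applying $f$ to the first coordinates. As $K\to\infty$, its mean tends to $\mathbb Ef$, and its disagreement probability on a $t$-planted pair tends to $2\nu_t(f)$. Apply Theorem 2 and the bound $H\le X^\tau$ from Lemma 6. ∎

For the remaining bits a weaker estimate suffices.

**Lemma 9.** *Every symmetric Boolean $f$ satisfies $\nu_t(f)\ge\tau V+\rho\tau V^2/4$.*

*Proof.* For $i\ge2$ we have $(t)_i/(\psi)_i\le\rho(t-1)/(\psi-1)$. Hence (1) gives
$$\nu_t(f)\ge\tau V+\rho\tau\frac{\psi}{\psi-1}(V-W_1).$$
Let $j=\lfloor\psi/2\rfloor$. Let $r$ and $c$ be the conditional expectations of $f$ given the first $j$ entries and the last $\psi-j$ entries. They are independent, and $\operatorname{Var}r+\operatorname{Var}c\ge W_1$. Therefore
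$$\begin{aligned}V-W_1&\ge V-\operatorname{Var}r-\operatorname{Var}c\\&=\mathbb E\bigl[f(1-r)(1-c)+(1-f)rc\bigr]\\&\ge\mathbb E[r(1-r)]\;\mathbb E[c(1-c)]\\&=\nu_j(f)\,\nu_{\psi-j}(f)\ \ge\ \frac{j(\psi-j)}{\psi^2}V^2 .\end{aligned}$$
The third line holds because $(1-r)(1-c)$ and $rc$ are each at least their product. Finally, $j(\psi-j)\ge\psi(\psi-1)/4$. ∎

**Proof of Theorem 1.** We have $x\ge1-\psi/N\ge0.99$. Put $v=x(1-x)$ and $\sigma=\Gamma'(v)\in[0,1]$. We claim that every bit satisfies
$$\nu_t(f)\ge\Gamma(v)+\sigma(V-v).\tag{3}$$
If Lemma 8 applies, this follows from convexity. Otherwise $V\ge19/400$, so $V/4>1/98$. Lemma 9 and Observation 7 then give $\nu_t(f)\ge\sigma V$. This implies (3), because $\Gamma(v)-\sigma v\le\Gamma(0)=0$.

Average (3) over the bits of the scheme, and apply (2) at $t$ and at $0$. We obtain
$$D_t\ge2\Gamma(v)+\sigma(D_0-2v)-4\psi^2/d .$$
Since $D_0\ge2v$, the theorem follows. ∎

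### C. Dense sketches at high similarity

For Theorem 3 we pass to Poisson noise, where the intensities can be varied continuously. The following lemma is proved in Appendix B. The idea is that an extremal counterexample can respond only weakly to each coordinate. Its linear part is then nearly Gaussian, which makes it too unstable.

**Lemma 10.** *There is an absolute constant $\tau_0>0$ such that, for all $0<\tau\le\tau_0$, all $d$, all $\lambda\in[0,\infty)^d$ and all $f:\mathbb Z_{\ge0}^d\to[0,1]$,*
$$\nu(f):=\mathbb E[f(Z)(1-f(Z'))]\ \ge\ \Gamma_\tau\bigl(\mathbb Ef\,(1-\mathbb Ef)\bigr).$$

**Proof of Theorem 3.** Let $\rho_0=1-\tau_0$, and fix $\rho'\in(\rho,1)$. Use Poisson noise with correlation $\rho'$ and $\lambda_i=(\psi+\psi^{2/3})/d$. Regard $Z$ as a collection of points with independent uniform labels in $[d]$. For a bit $f$, let $\tilde f(Z)$ be the average of $f$ over all choices of $\psi$ of the points. Set $\tilde f(Z)=0$ if there are too few points.

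Choose $\psi$ points of $Z$ and, independently, $\psi$ points of $Z'$. With probability $1-o(1)$ both choices are possible, and each discards $o(\psi)$ points. The number $J$ of shared points is then $(\rho'+o(1))\psi\ge t$ with probability $1-o(1)$. The labels are independent of these choices. Hence, uniformly in $f$ and $d$,
$$\mathbb E\tilde f=\mathbb Ef+o(1),\qquad \nu(\tilde f)=\mathbb E\nu_J(f)+o(1)\le\nu_t(f)+o(1).$$

Lemma 10 gives $\nu_t(f)\ge\Gamma_{1-\rho'}(V)-o(1)$. Averaging over bits, with Jensen's inequality, Observation 7 and (2), gives $\liminf D_t\ge2(x-x^{2-\rho'})$. Let $\rho'$ decrease to $\rho$. ∎

## IV. Comparison with other sketches

The standard schemes can be compared in closed form, so we report no experiments. In the table each scheme has $D_0=\delta$. For SimHash with Gaussian coefficients [5] and one-bit MinHash [19], this is arranged by padding with constant bits.

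| Scheme | $D_t$ | Excess $D_t-\tau\delta$, for fixed $\rho$ and small $\delta$ |
|---|---|---|
| BinSketch | $2\Gamma(\delta/2)$ | $\rho\tau\delta^2/4+O(\delta^3)$ |
| BCS | $\frac12\bigl(1-(1-2\delta)^\tau\bigr)$ | $\rho\tau\delta^2+O(\delta^3)$ |
| One-bit MinHash | $2\delta\tau/(1+\tau)$ | $\Theta(\delta)$ |
| SimHash | $2\delta\arccos(\rho)/\pi$ | $\Theta(\delta)$ |

*Insights.* A sketch without distortion would have zero excess. Parity has asymptotically four times the excess of OR. Theorem 1 shows that, as $d\to\infty$, the excess of OR cannot be reduced at all.

## V. Summary and open questions

For $N\ge100\psi$ and large dimension, BinSketch keeps similar vectors as close as any binary sketch that separates disjoint vectors equally well. OR functions are exactly optimal in finite dimension up to density $1/20$. They are asymptotically optimal at every density up to $1/2$ when the similarity is high.

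We have not optimized the constants $20$ and $100$, and our proof does not give an explicit $\rho_0$. We conjecture that Theorem 3 holds for all $\rho\in(0,1)$. In the remaining range, the bound proved here is that of Lemma 9.

## Appendix A. Proof of Lemma 6

If $X(y)\ge9/10$, then $y\ge dX(y)\ge18\psi$. Hence $y/(y-\psi)\le1+\eta$.

Let $q$ be the average of $1/(y-i)$ over $t\le i<\psi$, divided by its average over $0\le i<t$. Then $1\le q\le1+\eta$, and
$$\frac{d\ln H}{d\ln X}=\frac{\tau q}{\rho+\tau q}=\tau+\frac{\rho\tau(q-1)}{\rho+\tau q}\in[\tau,\ \tau+\rho\tau\eta].\tag{4}$$
Integrating from $y_0$ to $d$, where $X=H=1$, gives $x_0^{\tau+\rho\tau\eta}\le h\le x_0^\tau$. This proves part 1. It also gives $hx_0^{-\tau}\ge1-\rho\tau\eta\ell$.

Next integrate (4) between $y_0$ and $y$. If $u\ge0$, we get $H(y)\ge h(x/x_0)^\tau$. If $u<0$, we get
$$H(y)\ge h(x/x_0)^\tau\bigl(1-\rho\tau\eta\ln(x_0/x)\bigr),$$
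where $h(x/x_0)^\tau\le1$ and $x\ln(x_0/x)\le-u$. In both cases,
$$xH(y)\ge hx_0^{-\tau}x^{1+\tau}-\rho\tau\eta\max(-u,0).$$
By Taylor's theorem on $(0,1]$,
$$x^{1+\tau}\ge x_0^{1+\tau}+(1+\tau)x_0^\tau u+\tfrac12\tau(1+\tau)u^2 .$$
Substitute this, and apply the lower bound on $hx_0^{-\tau}$ to the quadratic term. Part 2 follows. ∎

## Appendix B. Proof of Lemma 10

Assume $\tau\le1/200$, and write $\beta(z)=\Gamma(z(1-z))$. This function is symmetric about $1/2$, equals $z-z^{1+\tau}$ on $[1/2,1]$, and is concave. Direct calculation gives three bounds:

- $0\le\beta\le\frac{\ln2}2\tau<0.35\tau$;
- $|\beta''|\le4\tau$ away from $1/2$;
- the slope drops at $1/2$ by $2((1+\tau)2^{-\tau}-1)\le2(1-\ln2)\tau<0.62\tau$.

**Step 1: an extremal counterexample.** Suppose that the lemma fails for some $d$ and some $\lambda\in[0,K]^d$. The quantity $\nu(f)-\beta(\mathbb Ef)$ is continuous in $(f,\lambda)$ on the compact product $[0,1]^{\mathbb Z_{\ge0}^d}\times[0,K]^d$. Choose a minimizer, and call the minimum $-\zeta<0$. Complementing $f$ if necessary, assume $x=\mathbb Ef\ge1/2$.

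For a coordinate with $\lambda_i>0$, let $f_i$ be $f$ with its $i$-th argument increased by one. Put $z=\mathbb Ef_i$ and $m_i=z-x$. Differentiating the Poisson probabilities gives
$$\partial_{\lambda_i}\mathbb Ef=m_i,\qquad \partial_{\lambda_i}\nu(f)=\rho\,\nu(f_i)+\tau\Delta-(1+\tau)\nu(f),$$
where
$$\Delta=\mathbb E\bigl[f_i(Z)(1-f(Z'))+f(Z')(1-f_i(Z))\bigr].$$

Let $\kappa=1-(1+\tau)x^\tau$, the right derivative of $\beta$ at $x$. Decreasing $\lambda_i$ cannot lower the objective, so
$$\rho\,\nu(f_i)+\tau\Delta-(1+\tau)\nu(f)\le\kappa m_i .\tag{5}$$
If $x=1/2$, we first complement $f$ as needed to make $m_i\le0$, so that the right derivative is the relevant one. This does not affect $|m_i|$.

Minimality also gives
$$\nu(f)=\beta(x)-\zeta,\qquad \nu(f_i)\ge\beta(z)-\zeta.\tag{6}$$

**Step 2: every $|m_i|$ is less than $2\tau$.** For $r,r'\in[0,1]$ we have $r(1-r')+r'(1-r)\ge|r-r'|$. Hence $\Delta\ge|m_i|$. By (5) and (6),
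$$G(z):=\rho\beta(z)+\tau|z-x|-(1+\tau)\beta(x)-\kappa(z-x)\le-2\tau\zeta<0 .$$

The function $G$ is concave on $[0,x]$ and on $[x,1]$. Its endpoint values are
$$G(0)=0,\qquad G(1)=(1+\tau)x^\tau-1+\tau-2\tau x .$$
The last expression is concave in $x$ and nonnegative at $x=1/2$ and $x=1$. So $G(1)\ge0$.

Whenever $x+m\in[0,1]$, the three bounds on $\beta$ give
$$\begin{aligned}G(x+m)&=\beta(x+m)-\beta(x)-\kappa m+\tau\bigl(|m|-\beta(x+m)-\beta(x)\bigr)\\&\ge\tau\bigl(0.38|m|-2m^2-0.7\tau\bigr).\end{aligned}$$
This is positive at $|m|=2\tau$. By concavity, $G\ge0$ at all points at distance at least $2\tau$ from $x$. Therefore $|m_i|<2\tau$.

**Step 3: the mean is close to $1/2$.** The noise operator is positive semidefinite and fixes constants, so
$$\Delta=\nu(f)+\nu(f_i)+\mathbb E\bigl[(f_i-f)(Z)\,(f_i-f)(Z')\bigr]\ge\nu(f)+\nu(f_i)+m_i^2 .$$
With (5) and (6), this gives
$$\beta(z)-\beta(x)-\kappa m_i+\tau m_i^2\le0 .$$
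On $[1/2+\tau,1]$ we have $\beta''>-2\tau$. By Step 2, if $x\ge1/2+3\tau$, then every $m_i$ is zero.

Let $W_j$ now be the squared norm of the component of $f$ in the $j$-th Poisson eigenspace, and put $V=x(1-x)$. Since $\mathbb E[f(Z)(Z_i-\lambda_i)]=\lambda_im_i$, we have $W_1=\sum_i\lambda_im_i^2$. Also $\sum_{j\ge1}W_j\le V$. Hence
$$\nu(f)=V-\sum_{j\ge1}\rho^jW_j\ge\tau\bigl[V+\rho(V-W_1)+\rho^2W_3\bigr].$$
On the other hand, $\nu(f)<\beta(x)\le\tau x\ln(1/x)\le(2\ln2)\tau V$. Thus
$$\rho(V-W_1)+\rho^2W_3<(2\ln2-1)V.\tag{7}$$
This forces $W_1>0$. So some $m_i$ is nonzero, and $x<1/2+3\tau$.

**Step 4: the Gaussian limit.** If no suitable $\tau_0$ exists, we obtain such minimizers along a sequence $\tau\to0$. Then $V\to1/4$, and (7) bounds $W_1$ away from zero. Summing over coordinates with $\lambda_i>0$, set
$$c_i=m_i/\sqrt{W_1},\qquad \xi=\sum_ic_i(Z_i-\lambda_i).$$
We have $\sum_i\lambda_ic_i^2=1$, and $c_*=\max_i|c_i|\to0$ by Step 2. For $j\ge3$, the $j$-th cumulant of $\xi$ is at most $c_*^{j-2}$ in absolute value. So $\xi$ converges to a standard Gaussian, together with all its absolute moments.

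Let $\Phi_r=\prod_i(1+rc_i)^{Z_i}\exp(-rc_i\lambda_i)$. The noise operator maps $\Phi_r$ to $\Phi_{\rho r}$, and $\mathbb E[\Phi_r\Phi_{r'}]=\exp(rr')$. The third derivative at $r=0$ is
$$R=\xi^3-3\xi\sum_ic_i^2Z_i+2\sum_ic_i^3Z_i .$$
It therefore lies in the eigenspace for $j=3$, and $\mathbb ER^2=6$. The sum $\sum_i c_i^2Z_i$ has mean $1$ and variance at most $c_*^2$. The sum $\sum_ic_i^3Z_i$ has $L^1$ norm at most $c_*$. Thus $R-(\xi^3-3\xi)\to0$ in $L^1$.

Put $F=2f-1$, and pass to a subsequence on which $2\sqrt{W_1}=\mathbb E[F\xi]$ converges to a limit $s$. Since $|F|\le1$, we have $s\le\sqrt{2/\pi}<0.8$. Moreover,
$$2\sqrt{6W_3}\ge-\mathbb E[FR]\ge3s-\mathbb E|\xi|^3-o(1)\ge3s-1.6-o(1).$$
Multiplying (7) by four and taking limits gives
$$1-s^2+\frac{\max(3s-1.6,\,0)^2}{6}\le2\ln2-1<0.387 .$$
The term $1-s^2$ alone forces $s>0.78$. Since also $s<0.8$, the left side exceeds $0.36+0.74^2/6>0.45$. This contradiction proves the lemma. ∎
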